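# Computing Canonical Bases of Univariate Relations over ℤ/(N) and K[t]/(N)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider modules of relations between elements of a quotient $R[x]^n/\mathcal M$. Here $R$ is $\mathbb Z/(N)$ or $\mathbb K[t]/(N)$ for an arbitrary, unfactored modulus $N$ of size $\ell$, and the quotient is annihilated by a given monic polynomial of degree $\delta$. For fixed matrix dimensions, we give a Las Vegas algorithm which finds all leading terms of the reduced strong Gröbner basis of this module, and any one of its elements, at expected cost $\tilde O(\delta\ell)$. The same bound holds for shortest linear recurrences, resultants and possibly singular Toeplitz systems over $R$. The main tool is a fast division by the Hermite form of a Toeplitz-like matrix modulo $N$, which never writes this form down.

As an application, the reduced lexicographic Gröbner basis of any two coprime bivariate polynomials of total degree at most $d$ over a finite field $\mathbb F_q$ is computed in expected $d^{3+\varepsilon}(\log q)^{1+o(1)}$ bit operations, with no genericity assumption.

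**Keywords.** Syzygy module; strong Gröbner basis; chain ring; Hermite form; displacement rank.

## 1 Introduction

Throughout, $A$ is either $\mathbb Z$ or $\mathbb K[t]$ for a field $\mathbb K$. For $\mathbb Z$, sizes are bit lengths and costs count bit operations. For $\mathbb K[t]$, sizes are degrees and costs count operations in $\mathbb K$. We fix a positive or monic nonunit $N\in A$ of size $\ell$, and put $R=A/(N)$. No factorization of $N$ is given. An element $a$ is *reduced modulo* $c$ if $0\le a<c$, respectively $\deg a<\deg c$. Vectors are rows, and the $e_i$ are the unit vectors.

**Univariate relations.** Let $f\in R[x]$ be monic of degree $\delta\ge1$, and let $M\in R[x]^{r\times n}$ and $F\in R[x]^{m\times n}$ have degree less than $\delta$. Let $\mathcal M$ be the module generated by $fR[x]^n$ and the rows of $M$. We study
$$\mathcal R=\{\mathbf p\in R[x]^m \mid \mathbf pF\in\mathcal M\}.$$
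This covers the following situations.

- *Hermite–Padé approximation and shift-register synthesis* correspond to $f=x^\delta$ and $r=0$.
- *Relations modulo a Hermite form* $M$, which Neiger and Vu [22] compute over a field, correspond to $f=\det M$.
- *Gröbner bases from generators* correspond to $F=I$, since then $\mathcal R=\mathcal M$.

**Canonical bases.** When $R$ has zero divisors, $\mathcal R$ need not be free, and shifted Popov bases give way to strong Gröbner bases [23]. A shift $s\in\mathbb Z^m$ orders the monomials $x^je_i$ by comparing the pairs $(j+s_i,i)$ lexicographically.

Let $\mathcal N\subseteq A[x]^m$ be the preimage of $\mathcal R$. For a monomial $\mu$, consider the elements of $\mathcal N$ with no monomial above $\mu$. Their coefficients of $\mu$ form an ideal of $A$, whose positive or monic generator is denoted by $c_\mu$. We have $c_{x\mu}\mid c_\mu\mid N$, and $c_\mu=1$ when $\deg\mu\ge\delta$.

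Every $v\in A[x]^m$ is congruent modulo $\mathcal N$ to a unique vector $\operatorname{Rem}(v)$ in which the coefficient of each $\mu$ is reduced modulo $c_\mu$. The vector
$$g_\mu=c_\mu\mu+\operatorname{Rem}(-c_\mu\mu)$$
lies in $\mathcal N$ and has leading term $c_\mu\mu$.

**Definition 1.1.** The *$s$-canonical basis* of $\mathcal R$ consists of the $g_\mu$ such that $c_\mu\ne c_{\mu/x}$, with the convention $c_{e_i/x}=N$.

This is the reduced strong Gröbner basis of $\mathcal R$. When $R$ is a field, it is the $s$-Popov basis. When $N$ is the $k$th power of a prime, it has between $m$ and $mk$ elements.

> **Problem 1: Relation basis over $R$**
>
> *Input:* $N,f,M,F$ as above, and a shift $s$.
>
> *Output:* the $s$-canonical basis of $\mathcal R$.

**Relations over residue rings.** Let $\omega\ge2$ be such that two $k\times k$ matrices over $A$ with entries of size $\ell$ can be multiplied at cost $\tilde O(k^\omega\ell)$. The notation $\tilde O$ hides logarithms of all parameters. Our algorithms are Las Vegas: their output is always correct, and their cost is bounded in expectation. Over $\mathbb K[t]$ they sample from a finite subset of $\mathbb K$ or of a small extension.

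**Theorem 1.2.** *Let $w=m+n+r$. There is a Las Vegas algorithm which computes all $c_\mu$ with $\deg\mu\le\delta$, and the remainders of any $w$ vectors in $R[x]^m$ of degree at most $\delta$, at expected cost*
$$\tilde O(w^\omega\delta\ell).$$
*Hence any $w$ elements of the $s$-canonical basis are obtained at this cost. If the basis has $\gamma$ elements, Problem 1 is solved at expected cost $\tilde O(w^{\omega-1}(w+\gamma)\delta\ell)$.*

For fixed $w$, each basis element costs as much as one multiplication of degree-$\delta$ polynomials over $R$, up to logarithmic factors.

Over a field, such bounds go back to the half-gcd algorithm [4]. Over general $R$, we know of no earlier algorithm which is quasi-linear in both $\delta$ and $\ell$, even for scalar Padé approximation. The algorithm of Reeds and Sloane [27] needs the factorization of $N$, and uses $O(k\delta^2)$ ring operations modulo $p^k$. The Gröbner basis algorithms over chain rings in [5, 17] are also iterative and at least quadratic in $\delta$.

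Recurrences over $\mathbb K[t]/(t^k)$ were studied in [13]. Over this ring one may also expand in $t$ and apply [22] in dimension $O(k)$, which costs $\tilde O(k^\omega\delta)$ for Padé approximation. Theorem 1.2 gives $\tilde O(k\delta)$ for one element and $\tilde O(k^2\delta)$ for all of them.

For matrix approximants with $n$ close to $m$, the factor $w^\omega$ matches the bound of [10] over a field. For $f=\det M$ and $n\le m$, it exceeds the bound of [22] by a factor $m$. We claim no improvement when $R$ is a field.

**Hermite forms of structured matrices.** Partition $\{1,\dots,\nu\}$ into subsets called *chains*. The associated *chain matrix* $Z$ has $Z_{ij}=1$ if $j$ is the next larger element in the chain of $i$, and zeros elsewhere. For a single chain, of any length, we write $J$. Given $G$ with $\alpha$ columns and $W$ with $\alpha$ rows, let $\mathcal T_Z(G,W)$ be the matrix with rows
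$$T_i=T_{i-1}Z+G_iW,\qquad T_0=0.$$
We call $\alpha$ the *length* of $(G,W)$. For $Z=J$, these are the usual Toeplitz-like matrices. Several chains are needed to accommodate arbitrary shifts.

**Theorem 1.3.** *Let $T=\mathcal T_Z(G,W)\in R^{\nu'\times\nu}$ be given by $(G,W)$ of length $\alpha$, where $Z$ has at most $\alpha$ chains. Let $H$ be the Hermite form of the preimage in $A^\nu$ of the row space of $T$. At expected cost $\tilde O(\alpha^{\omega-1}(\nu+\nu')\ell)$, a Las Vegas algorithm computes*

- *the diagonal of $H$;*
- *the remainders modulo $H$ of any $\alpha$ vectors in $R^\nu$, and hence any $\alpha$ rows of $H$;*
- *$\det T\in R$, if $\nu'=\nu$.*

Nothing is assumed about the minors of $T$. The cost is that of solving one structured system over a field [3], whereas dense elimination over $R$ costs $\tilde O(\nu^\omega\ell)$ for square $T$ [11, 28]. For nonsingular structured matrices over $\mathbb K[t]$, Berthomieu, Neiger and Passe [1] compute submatrices of the Hermite form by another route, through parts of the inverse and a relation basis.

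**Corollary 1.4.** *Each of the following has a Las Vegas algorithm of expected cost $\tilde O(\delta\ell)$:*

1. *finding a shortest monic linear recurrence for a sequence of $\delta$ elements of $R$;*
2. *computing the resultant of two polynomials in $R[x]$ of degree at most $\delta$;*
3. *solving a $\delta\times\delta$ Toeplitz system over $R$, or showing that it has no solution.*

Item 2 was known for $\mathbb K[t]/(t^k)$, under an assumption on the characteristic, by work of Moroz and Schost [21]. Their method differentiates with respect to $t$. For $\mathbb Z/(N)$, a Euclidean algorithm is given in [8].

**Bivariate Gröbner bases.** We also apply Theorem 1.2 to a problem in which no modulus is given.

**Theorem 1.5.** *Fix $\varepsilon>0$. Given nonzero coprime $P,Q\in\mathbb F_q[t,x]$ of total degree at most $d$, a Las Vegas algorithm computes the reduced lexicographic Gröbner basis of $(P,Q)$ in expected $d^{3+\varepsilon}(\log q)^{1+o(1)}$ bit operations.*

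The basis has up to $d+1$ elements with up to $d^2+1$ terms each, so the cost is almost linear in this bound on its size. Lazard's reduction to Hermite forms [19], combined with [18], uses $\tilde O(d^{\omega+1})$ field operations when $P$ is monic in $x$. A subresultant approach is developed in [6]. Under genericity assumptions, concise graded bases [12] and elimination ideals [30] can be found in almost quadratic time.

**Approach.** We use the divide-and-conquer elimination of Morf [20] and Bitmead and Anderson [2], with explicit generators as in [14]. Random Toeplitz preconditioners come from [15], and their use over $\mathbb Z$ and its small extensions from [9]. Newton iteration for structured inverses is treated in [24], and the degeneration of such matrices modulo prime powers in [25]. Splitting a modulus by gcds follows [7].

The difficulty is that every pivot may be a zero divisor, so that leading minors may have valuations as large as those of $N^\nu$. Our starting point is that one preconditioner on the left makes every matrix in the recursion row-equivalent to a diagonal block of $H$. Each of their inverses then has denominator $N$, however large its determinant is. With one Newton step per node, precision $N^{O(\log\nu)}$ suffices. The recursion tree then serves as a compact substitute for $H$.

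**Outline.** Section 2 collects facts on lattices and structured matrices. Theorem 1.3 is proved in Section 3, Theorem 1.2 and Corollary 1.4 in Section 4, and Theorem 1.5 in Section 5.

## 2 Preliminaries on lattices and structured matrices

**Division with remainder.** Let $L$ be an $A$-module with $NA^\nu\subseteq L\subseteq A^\nu$. Its Hermite form $H$ is its unique upper triangular basis with positive or monic diagonal entries $h_j$, in which the entries above $h_j$ are reduced modulo $h_j$.

Each $v$ is congruent modulo $L$ to a unique vector $\operatorname{Rem}(v,H)$ whose $j$th entry is reduced modulo $h_j$ for all $j$. Row $j$ of $H$ equals $h_je_j+\operatorname{Rem}(-h_je_j,H)$.

For an interval $I$ of indices, a subscript $I$ denotes the principal block on $I$. The matrix $NH^{-1}$ is triangular with entries in $A$. Hence $NH_I^{-1}$ has entries in $A$ for every $I$.

**Structured products.** We will compute in rings $(A/(N'))[\theta]/(\phi)$, with $\phi$ monic, whose elements have size $\tilde O(\ell)$. Products of polynomial matrices over these rings reduce to matrix products over $A$ by Kronecker substitution. For fields and $Z=J$, the next lemma is due to [3]. We include a proof without divisions.

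**Lemma 2.1.** *Over such a ring, let $T=\mathcal T_Z(G,W)$ have length $\alpha$ and both dimensions at most $\nu$. Suppose that $Z$ or $Z^{\mathsf T}$ is a chain matrix with at most $\alpha$ chains. Then $T$ can be multiplied on either side by $\alpha$ vectors at cost $\tilde O(\alpha^{\omega-1}\nu\ell)$.*

*Proof.* If $\nu\le\alpha$, form $GW$ and $T$ explicitly. Otherwise let $\sigma=\lceil\nu/\alpha\rceil$. Call *basic* the product of a row of $\alpha$ polynomials of degree $O(\nu)$ by an $\alpha\times\alpha$ matrix whose column degrees sum to $O(\nu)$. Cutting all entries into pieces of length $\sigma$ turns it into a matrix product in dimension $O(\alpha)$ and degree $\sigma$, which is within the bound.

Permute the columns of $T$ so that $Z$ is $J$ with fewer than $\alpha$ ones erased. We have $T_i=\sum_{k\le i}G_kWZ^{i-k}$. Thus the column of $T$ which ends a chain is read off from $\sum_a g_aw_a$, where the polynomial $g_a$ encodes column $a$ of $G$, and $w_a$ encodes, reversed, the part of row $a$ of $W$ on that chain. One basic product gives all these columns. Adding them to the generator compensates for the erased ones and at most doubles its length. So we may assume $Z=J$.

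Now $T$ and $T^{\mathsf T}$ are submatrices of sums of $\alpha$ products of a lower and an upper triangular Toeplitz matrix of size $\alpha\sigma$. Up to reversals, we must compute
$$\sum_{a}w_a\,(g_av_b\bmod y^{\alpha\sigma}),\qquad 1\le b\le\alpha,$$
for polynomials in $y$ of degree less than $\alpha\sigma$. Write $g_a=\sum_i g_{a,i}y^{i\sigma}$ and $v_b=\sum_jv_{b,j}y^{j\sigma}$ with pieces of degree less than $\sigma$.

Terms with $i+j\ge\alpha$ vanish. Those with $i+j=\alpha-1$ require one matrix product truncated modulo $y^\sigma$, followed by a basic product. The other terms are not truncated, and contribute
$$\sum_j v_{b,j}\,y^{j\sigma}\sum_{i\le\alpha-2-j}y^{i\sigma}\sum_aw_ag_{a,i}.$$
This is a basic product, followed by prefix sums and another basic product. ∎

**Divide and conquer.** A *description* of a matrix $B$, relative to a chain matrix $Z$, is a triple $(G,W,z)$ such that
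$$J^{\mathsf T}B-BZ=GW\qquad\text{and $z$ is the last row of $B$.}\tag{1}$$
The equation says that $B_{i-1}=B_iZ+G_iW$, with $B_0=0$. Reversing the rows therefore converts between descriptions and the form $\mathcal T_Z$, and increases the length by at most one.

If $B$ is invertible, (1) gives
$$B^{-1}J^{\mathsf T}-ZB^{-1}=(B^{-1}G)(WB^{-1}).\tag{2}$$
This expresses each column of $B^{-1}$ through the previous one. We call $B^{-1}G$, $WB^{-1}$ and the first column of $B^{-1}$ the *inverse data* of $B$.

Lemma 2.1 applies to $B$ given a description, and to $B^{-1}$ given the inverse data. In both cases, the entries of the matrix are integer polynomials of degree at most 2 in the given data.

**Lemma 2.2.** *Let $(G,W,z)$ describe a square matrix $B=\left[\begin{smallmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{smallmatrix}\right]$, and partition $G,W,Z$ accordingly. Then $J^{\mathsf T}B_{11}-B_{11}Z_{11}=G_1W_1$. If $B_{11}$ is invertible, put*
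$$\Lambda=\begin{bmatrix}-B_{21}B_{11}^{-1}&I\end{bmatrix},\qquad \Gamma=\begin{bmatrix}-B_{11}^{-1}B_{12}\\ I\end{bmatrix},\qquad S=\Lambda B\Gamma .$$
*Then $(\Lambda G,W\Gamma,z\Gamma)$ describes $S$ relative to $Z_{22}$. If $S$ is invertible too, then*
$$B^{-1}=\operatorname{diag}(B_{11}^{-1},0)+\Gamma S^{-1}\Lambda.\tag{3}$$

*Proof.* The first claim holds because $J^{\mathsf T}$ is lower triangular and $Z$ is upper triangular. For the second, multiply (1) by $\Lambda$ on the left and $\Gamma$ on the right, and use $\Lambda B=[0\ \ S]$ and $B\Gamma=\left[\begin{smallmatrix}0\\S\end{smallmatrix}\right]$. Formula (3) is block inversion. ∎

The blocks $Z_{11}$ and $Z_{22}$ are chain matrices with no more chains than $Z$.

## 3 Computing modulo structured Hermite forms

We keep the notation of Theorem 1.3, and lift $G$ and $W$ to $A$. Append to $T$ the rows $Ne_j$, chain after chain, and then reverse all rows. The resulting matrix $\widehat T$ generates the same lattice $L$ as $H$. It has a description of length $O(\alpha)$, since only the first appended row of each chain breaks the recurrence.

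### 3.1 Preconditioning

For each prime $p\mid N$, we need a monic $\phi\in A[\theta]$ of degree $O(\log 2\nu)$ which is irreducible modulo $p$. We also need a set $\Sigma\subseteq A[\theta]/(\phi)$ of at least $4\nu^2$ elements which are distinct modulo $p$.

For $A=\mathbb K[t]$, take $\phi=\theta$ and $\Sigma\subseteq\mathbb K$. If $\mathbb K$ is too small, first replace it by an extension of logarithmic degree. This changes neither $H$ nor the remainders.

For $A=\mathbb Z$, we first find the prime factors $p\le4\nu^2$ by Strassen's method [29]. Multipoint evaluation modulo $N$ gives the products of the $2\nu$ blocks of $2\nu$ consecutive integers. For each block in turn, take the gcd of its product with the part of $N$ not yet factored, and trial-divide this gcd by the members of the block. These gcds are pairwise coprime divisors of $N$, so the total cost is $\tilde O(\nu\ell)$.

For these small primes, choose irreducible polynomials of degree $\lceil\log_2(4\nu^2)\rceil$ by random search, and combine them into one $\phi$ by Chinese remaindering. Let $\Sigma$ consist of the elements with coordinates in $\{0,1\}$. For the remaining primes, take $\phi=\theta$ and $\Sigma=\{1,\dots,4\nu^2\}$. The two groups of primes are treated separately.

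Let $A_p$ be the completion of $A$ at $p$, and let $\mathcal O_p=A_p[\theta]/(\phi)$. This is a discrete valuation ring, in which the valuation of an element is the least valuation of its coordinates.

We work with a set $\mathcal P$ of primes from one group, represented by the largest divisor $N_{\mathcal P}$ of $N$ composed of them. Put $\mathcal O=\prod_{p\in\mathcal P}\mathcal O_p$, so that
$$\mathcal O/N^c\mathcal O=(A/(N_{\mathcal P}^c))[\theta]/(\phi).$$
Taking gcds of coordinates with powers of $N_{\mathcal P}$ compares the valuations of an element with those of a power of $N$, at all primes at once. The primes at which such a comparison fails can be *discarded* from $\mathcal P$ by one powering and one gcd, at cost $\tilde O(\ell)$.

Let $U$ be a Toeplitz matrix with $\nu$ rows whose diagonals are drawn independently and uniformly from $\Sigma$, and put
$$B=U\widehat T.$$
The matrix $J^{\mathsf T}U-UJ^{\mathsf T}$ is supported on one row and one column. Hence Lemma 2.1 yields an integral description of $B$ of length $O(\alpha)$, modulo $N^c$ for any $c=O(\log 2\nu)$.

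The matrix $\Omega=BH^{-1}$ is integral. We call $p$ *good* if all leading principal minors of $\Omega$ are units in $\mathcal O_p$.

**Lemma 3.1.** *Each prime is good with probability at least $3/4$.*

*Proof.* Write $\widehat T=CH$, so that $\Omega=UC$. Since $\widehat T$ generates $L$, the matrix $C$ has a left inverse over $A$. Its columns are therefore independent modulo $p$. By the Cauchy–Binet formula, the $j$th leading minor of $\Omega$ is, modulo $p$, a nontrivial linear combination of the maximal minors of the first $j$ rows of $U$.

Number the columns of $U$ backwards and regard its entries as indeterminates $u_{i+k}$. Use the lexicographic order in which larger indices dominate. The minor on columns $k_1<\dots<k_j$ has leading monomial $u_{1+k_1}\cdots u_{j+k_j}$. These monomials are distinct, so the minors are linearly independent over every field.

Thus the product of all leading minors of $\Omega$ is, modulo $p$, a nonzero polynomial of degree at most $\nu^2$. The Schwartz–Zippel lemma concludes the proof. ∎

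### 3.2 Elimination at logarithmic precision

Split $\{1,\dots,\nu\}$ recursively into halves. Attach $B$ to the root. To the two children of a node, attach the matrices $B_{11}$ and $S$ of Lemma 2.2, with the descriptions given there. We write $B^I$ for the matrix attached to the interval $I$.

These are exact objects over $\mathcal O[1/N]$. We say that one is *known to precision $c$* if we hold an approximation with error in $N^c\mathcal O$. We will use the following rule, which does not depend on the number of summands.

> (∗) An integer polynomial of degree $k$ in elements of $N^{-1}\mathcal O$ known to precision $c\ge0$ takes a value in $N^{-k}\mathcal O$, known to precision $c-k+1$.

To *check* a description or inverse data is to discard the primes at which one of its entries lies outside $N^{-1}\mathcal O_p$. Any nonnegative precision suffices to decide this.

> **Algorithm 1: Eliminate**
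>
> *Input:* a description $(G,W,z)$ of a square matrix $B$, to precision $c$.
>
> *Output:* the inverse data of $B$, to precision $c-22$, at the primes not discarded.
>
> 1. Check the description.
> 2. If $B=(z)$ is $1\times1$, discard the primes at which the valuation of $z$ exceeds that of $N$. Compute the inverse data directly and go to Step 6.
> 3. Compute the last row of $B_{11}$, and call Eliminate on $B_{11}$ at precision $c-1$.
> 4. Compute $(\Lambda G,W\Gamma,z\Gamma)$, and call Eliminate on $S$ at precision $c-27$.
> 5. Let $\widetilde B$ and $X$ be the matrices defined from the approximate data by the row recurrence for $B$ and by (3). Compute the inverse data using $2X-X\widetilde BX$ in place of $B^{-1}$.
> 6. Check the inverse data. Store it with the description, and return it.

In Steps 4 and 5, the matrices are never formed. They are applied to $O(\alpha)$ vectors, factor by factor.

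**Proposition 3.2.** *Started at precision $c=100+27\lceil\log_2\nu\rceil$, Algorithm 1 is correct and costs $\tilde O(\alpha^{\omega-1}\nu\ell)$.*

*Proof.* Every call has $c\ge100$. At a leaf, $z^{-1}\in N^{-1}\mathcal O$ at the remaining primes. It is known to precision $c-2$, because $\tilde z^{-1}-z^{-1}=(z-\tilde z)/(z\tilde z)$. To compute it, extract the gcd of $N^2$ and the coordinates of $N\tilde z$, and invert the remaining unit by the adjugate of its multiplication matrix. The inverse data is then known to precision $c-3$.

Consider an inner node. At the remaining primes, $B_{11}$ and $S$ are invertible by induction, and so is $B$. All data used has been checked, so (∗) applies and gives the following precisions.

| Quantity | Obtained from | Precision |
|---|---|---|
| $B$, last row of $B_{11}$ | degree 2 | $c-1$ |
| inverse data of $B_{11}$ | induction | $c-23$ |
| description of $S$ | degree 5 | $c-27$ |
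| inverse data of $S$ | induction | $c-49$ |
| $B^{-1}$, approximated by $X$ | degree 10 | $c-58$ |

Moreover, $B$ has entries in $N^{-2}\mathcal O$, while $B^{-1}$ and $X$ have entries in $N^{-10}\mathcal O$. Now
$$B^{-1}-(2X-X\widetilde BX)=(B^{-1}-X)B(B^{-1}-X)+X(\widetilde B-B)X.$$
The two terms on the right have entries in $N^{2c-118}\mathcal O$ and $N^{c-21}\mathcal O$. Since $c\ge100$, the error is in $N^{c-21}\mathcal O$. Multiplying by the approximations of $G$ and $W$ gives the inverse data to precision $c-22$.

After clearing denominators, all arithmetic is modulo $N^{O(\log 2\nu)}$. A node $I$ uses a bounded number of products from Lemma 2.1 and $\tilde O(\alpha|I|)$ gcds, at cost $\tilde O(\alpha^{\omega-1}|I|\ell)$. Summing over the tree gives the bound. ∎

### 3.3 Recognizing the good primes

After Algorithm 1, we discard the primes which fail one of the following tests.

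- (a) At every inner node, $B_{21}B_{11}^{-1}$ has entries in $\mathcal O_p$.
- (b) At the root, $\widehat TB^{-1}$ has entries in $\mathcal O_p$.

**Lemma 3.3.** *These tests can be done deterministically at cost $\tilde O(\alpha^{\omega-1}(\nu+\nu')\ell)$.*

*Proof.* Each test concerns a matrix $E=CD^{-1}$. Here $D$ has a stored description $(G,W,z)$ and inverse data, and $C$ has a description $(G',W',z')$ relative to the same chain matrix. For (a), we take $D=B_{11}$ and let $C$ be the first block column of the node's matrix. By (1) and (2),
$$J^{\mathsf T}E-EJ^{\mathsf T}=G'(W'D^{-1})-(CD^{-1}G)(WD^{-1}).$$
By the resulting row recurrence, $E$ is integral if and only if its last row and this right-hand side are integral.

Lemma 2.1 gives the last row. It also gives integral matrices $V,V'$, with inner dimension $O(\alpha)$, such that the right-hand side is $N^{-6}VV'$. All stored data has precision at least 78, so $V$ and $V'$ are known modulo $N^6$.

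It remains to find the primes at which $VV'$ vanishes modulo $N^6$. View the rows of $V$ as vectors of length $k=O(\alpha\deg\phi)$ over $A/(N_{\mathcal P}^6)$. If there are $h>k$ rows, replace them by $k$ generators of their span. Triangularization over this ring does so at cost $\tilde O(hk^{\omega-1}\ell)$ [11; 28, Ch. 3]. This replacement preserves the ideal generated by the entries of $VV'$. The product now has $\tilde O(\alpha)$ rows and can be formed explicitly. ∎

**Proposition 3.4.** *A prime survives Algorithm 1 and the tests if and only if it is good. In that case, $B^I$ and $H_I$ have the same row space over $\mathcal O_p$ for every node $I$.*

*Proof.* Suppose that $p$ is good. Then $\Omega=YV$ over $\mathcal O_p$, with $Y$ unit lower triangular and $V$ invertible and upper triangular. Thus $B=Y(VH)$ is an LU decomposition, and by induction down the tree
$$B^I=Y_IV_IH_I.$$
This proves the claim on row spaces. It also shows that $B^I$ and $N(B^I)^{-1}$ are integral, and that the test in Step 2 and the tests (a) and (b) succeed.

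It remains to consider the checks. We claim that at each node $G$ is integral and $NW=CB^I$ for some integral $C$. This holds at the root. It passes to the left child by (a). It passes to the right child because $\Lambda$ is integral and $B^I\Gamma=\left[\begin{smallmatrix}0\\S\end{smallmatrix}\right]$. Hence all descriptions and inverse data lie in $N^{-1}\mathcal O_p$, and $p$ survives.

Conversely, suppose that $p$ survives. By (a) and induction up the tree, $B=YB'$ with $Y$ unit lower triangular over $\mathcal O_p$ and $B'$ upper triangular. By (b), the rows of $B$ generate $L\otimes\mathcal O_p$, so $\Omega$ is invertible over $\mathcal O_p$. Therefore $Y^{-1}\Omega=B'H^{-1}$ is upper triangular and invertible over $\mathcal O_p$. It follows that $p$ is good. ∎

We repeat the construction on the discarded primes, with a fresh $U$ each time. There are at most $\ell$ primes, so by Lemma 3.1 the expected number of rounds is $O(\log 2\ell)$. We obtain a factorization of $N$ into coprime parts, with one tree for each part.

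### 3.4 Fast division with remainder

By Proposition 3.4, the $j$th leaf of a tree is $h_j$ times a unit. The gcd of its coordinates with $N_{\mathcal P}$ is therefore the $\mathcal P$-part of $h_j$. Multiplying over the trees gives the diagonal of $H$.

Remainders cannot be computed separately in each tree, because being reduced modulo $h_j$ is not a local condition. We therefore traverse all trees together.

> **Algorithm 2: Remainder**
>
> *Input:* a node $I$, and $v\in A^I$ reduced modulo $N$.
>
> *Output:* $\operatorname{Rem}(v,H_I)$.
>
> 1. If $I=\{j\}$, return $v\bmod h_j$.
> 2. Write $v=(v_1,v_2)$ along the children $I_1,I_2$. Let $\rho_1\leftarrow\text{Remainder}(I_1,v_1)$.
> 3. In each tree, compute $(v_1-\rho_1)B_{11}^{-1}B_{12}$ modulo $N_{\mathcal P}$, using the blocks of $B^I$, and keep its coefficient of $\theta^0$. Combine the results into $u\in A^{I_2}$ by Chinese remaindering.
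> 4. Return $(\rho_1,\ \text{Remainder}(I_2,(v_2-u)\bmod N))$.

**Proposition 3.5.** *Algorithm 2 is correct. Applied at the root to $\alpha$ vectors, it costs $\tilde O(\alpha^{\omega-1}\nu\ell)$ per tree.*

*Proof.* By induction, $v_1-\rho_1$ is in the row space of $H_{I_1}$. By Proposition 3.4, $(v_1-\rho_1)B_{11}^{-1}$ is integral, and its product with $[B_{11}\ \ B_{12}]$ is in the row space of $H_I$ over $\mathcal O_p$.

The matrix $H_I$ has entries in $A$. Taking coefficients of $\theta^0$ thus gives a vector in its row space over $A_p$, whose first block is $v_1-\rho_1$. This holds for every $p\mid N$, and the row space of $H_I$ contains $NA^I$. Hence $(v_1-\rho_1,u)$ is in that row space over $A$.

So $v$ is congruent to $(\rho_1,v_2-u)$, and Step 4 reduces the second block without changing the first. The cost follows from Lemma 2.1. ∎

*Proof of Theorem 1.3.* Only the determinant remains. Let $\Pi$ be the $\nu\times\nu$ reversal matrix. Modulo $N$ we have $B=U'\Pi T$, where $U'$ is a square Toeplitz block of $U$. The matrix $U'\Pi$ is itself an instance of our construction, for the lattice $A^\nu$, with $\Pi$ in place of $\widehat T$ and $Z=J$.

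In each round, run the construction on both $B$ and $U'\Pi$, and keep the primes which are good for both. Each prime is kept with probability at least $1/2$. Both determinants are products of leaves, and $\det(U'\Pi)$ is a unit. Their quotient is $\det T$ modulo $N_{\mathcal P}$. Chinese remaindering concludes the proof. ∎

## 4 Relations over residue rings

Let $\mathcal N_\delta$ be the $A$-module of elements of $\mathcal N$ of degree at most $\delta$. We write its coordinates in decreasing monomial order.

**Lemma 4.1.** *The rows of the Hermite form of $\mathcal N_\delta$ are the $g_\mu$ with $\deg\mu\le\delta$. For vectors of degree at most $\delta$, the remainder modulo this form is $\operatorname{Rem}$.*

*Proof.* Remainders have degree less than $\delta$, so these $g_\mu$ lie in $\mathcal N_\delta$. An element of $\mathcal N_\delta$ with leading monomial $\mu$ has leading coefficient divisible by $c_\mu$. Successive subtraction shows that the $g_\mu$ generate $\mathcal N_\delta$. They form a triangular matrix whose off-diagonal entries are reduced. The last claim follows from uniqueness of remainders. ∎

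*Proof of Theorem 1.2.* Consider
$$\begin{bmatrix}F&I_m\\ M&0\\ fI_n&0\end{bmatrix}.$$
For each of its $w$ rows $\rho$, list the multiples $x^j\rho$ by decreasing $j$. Take $0\le j\le\delta$ in the first block row and $0\le j<\delta$ in the other two.

Let $T$ be the coefficient matrix of this list. Its first $2n\delta$ columns correspond to the monomials of degree less than $2\delta$ in the left block, by decreasing degree. Its last $m(\delta+1)$ columns correspond to the monomials of degree at most $\delta$ in the right block, in decreasing order for the shift $s$.

Make one chain for each of the $n+m$ polynomial coordinates. Right multiplication by $Z$ then takes the quotient by $x$. Thus $T_i=T_{i-1}Z$ except at the first row of each of the $w$ groups. This gives an explicit generator of length $w$, and both dimensions of $T$ are $O(w\delta)$.

A vector $(0,\mathbf p)$ with $\deg\mathbf p\le\delta$ is in the row space of $T$ if and only if $\mathbf pF+\mathbf aM+f\mathbf b=0$ for some $\mathbf a,\mathbf b$ of degree less than $\delta$. Every relation of degree at most $\delta$ satisfies this condition. Indeed, we may reduce $\mathbf a$ modulo $f$, and then $\deg\mathbf b<\delta$ because $f$ is monic.

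The trailing block of $H$ is therefore the Hermite form of $\mathcal N_\delta$. By Lemma 4.1, Theorem 1.3 gives the $c_\mu$ and $w$ remainders at the stated cost. Each basis element is obtained from one remainder, so $\lceil\gamma/w\rceil$ batches give the whole basis. ∎

*Proof of Corollary 1.4.* For a sequence $a_0,\dots,a_{\delta-1}$, put $S=\sum_ia_ix^{\delta-1-i}$. A monic polynomial $P$ of degree $k\le\delta$ is a recurrence for it if and only if $PS\bmod x^\delta$ has degree less than $k$. Take $f=x^\delta$, $F=[S\ \ {-1}]^{\mathsf T}$ and $s=0$. The recurrences of degree $k$ then correspond to the relations with leading term $x^ke_1$. We return the first entry of $g_{x^ke_1}$, for the least $k$ such that $c_{x^ke_1}=1$.

A Sylvester matrix has a generator of length 2, so item 2 follows from Theorem 1.3.

For item 3, apply that theorem to $[T\ \ I]$, with two chains. The system $yT=b$ is solvable if and only if the remainder of $(b,0)$ has the form $(0,y')$. In that case $-y'$ is a solution. ∎

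## 5 Gröbner bases of two bivariate polynomials

Here $A=\mathbb F_q[t]$ and $\mathcal I=(P,Q)\subseteq A[x]$, and the order is lexicographic with $t<x$. We omit the factor $(\log q)^{1+o(1)}$ from costs. Implied constants may depend on $\varepsilon$, except in exponents $O(\varepsilon)$. We may assume that $d$ is large.

Put $\beta=\lceil d^\varepsilon\rceil$. Let $\lambda$ be the least integer such that $\delta:=\beta^{\lambda-1}\ge2d+1$. Then $\lambda=O(1)$ and $\delta=O(\beta d)$.

If neither $P$ nor $Q$ involves $x$, then $\mathcal I=(1)$. Otherwise let $N\in\mathcal I$ be their resultant in $x$, made monic. It has degree at most $d^2$ and costs $\tilde O(d^3)$. We may assume $N\ne1$.

Applying Theorem 1.2 directly would cost about $d^3$ for each basis element. We lower this to about $d^2$ by cutting the staircase of $\mathcal I$ into $\lambda$ layers, each with its own modulus.

### 5.1 Layers of the ideal

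The first step is the usual Weierstrass preparation, as in [6, 8, 21].

**Lemma 5.1.** *A polynomial $f\in\mathcal I$, monic of degree $\delta$ in $x$, can be found at cost $\tilde O(\beta d^3)$.*

*Proof.* The coefficients $\pi_j\in A$ of $E=P+x^{d+1}Q$ have gcd 1. Scanning them from the top, split $N$ into coprime parts $N^{(j)}$ such that, modulo $N^{(j)}$, the coefficient $\pi_j$ is a unit and the higher ones generate a nilpotent ideal $\mathfrak n$.

Modulo $N^{(j)}$, start from $h=\pi_j^{-1}\sum_{i\le j}\pi_ix^i$ and divide: $E=ah+b$. Then $a\equiv\pi_j$ and $b\equiv0$ modulo $\mathfrak n$, so $a$ can be inverted modulo $h$ by Newton iteration. If $b\equiv0$ modulo $\mathfrak n^k$, then adding $ba^{-1}\bmod h$ to $h$ makes the next remainder vanish modulo $\mathfrak n^{2k}$.

After $O(\log d)$ steps, $E=ah$ with $a$ a unit. Combine the polynomials $x^{\delta-j}h$ by Chinese remaindering. The result is monic and lies in $(E,N)\subseteq\mathcal I$. ∎

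Write $c_j$ and $g_j$ for $c_\mu$ and $g_\mu$, where $\mu=x^j$ and $\mathcal N=\mathcal I$. The required basis consists of $g_0=c_0$ and the $g_j$ with $c_j\neq c_{j-1}$. Theorem 1.2 gives all $c_j$, and any single $g_j$, at cost $\tilde O(\beta d^3)$.

We use two classical facts. First, $\sum_j\deg c_j=\dim_{\mathbb F_q}A[x]/\mathcal I\le d^2$ by Bézout's bound, so $\deg c_j\le d^2/(j+1)$. Second, by Lazard's structure theorem [19, Thm. 1], every element of $\mathcal I$ of degree at most $j$ in $x$ is divisible by $c_j$.

For $0\le u\le\lambda$, define
$$\delta_u=\lfloor\delta/\beta^u\rfloor,\qquad b_u=c_{\delta_u},\qquad \mathcal I_u=(\mathcal I:b_u).$$
Thus $b_0=1$ and $b_\lambda=c_0\in\mathcal I$. For $u<\lambda$, put $N_u=b_{u+1}/b_u$ and $f_u=g_{\delta_u}/b_u$. The polynomial $f_u$ lies in $\mathcal I_u$ and is monic of degree $\delta_u$. Moreover,
$$\deg b_{u+1}\le\beta d^2/\delta_u.\tag{4}$$
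We call a polynomial *$u$-small* if it has degree $O(\beta\delta_u)$ in $x$ and $O(\beta^2d^2/\delta_u)$ in $t$. Such a polynomial has $O(\beta^3d^2)$ coefficients.

**Lemma 5.2.** *For each $u<\lambda$, at expected cost $\tilde O(\beta d^3)$, one can find $r=O(\log d)$ elements $G_{u,1},\dots,G_{u,r}\in\mathcal I_u$, reduced modulo $(N,f_u)$, with the following property. For every $j<\delta_u$, the ideal*
$$\mathcal J_u=(N_u,f_u,G_{u,1},\dots,G_{u,r})$$
*contains a polynomial with leading term $(c_j/b_u)x^j$.*

*Proof.* We first show that $\dim\mathcal I_u/\mathfrak m\mathcal I_u\le2$ for every maximal ideal $\mathfrak m$ of $A[x]$. This is clear if $\mathcal I_u\not\subseteq\mathfrak m$. Otherwise, note that multiplication by $b_u$ embeds $A[x]/\mathcal I_u$ in the complete intersection $A[x]/\mathcal I$. Its socle at $\mathfrak m$ is therefore one-dimensional. Over the two-dimensional regular local ring $A[x]_{\mathfrak m}$, its minimal free resolution has ranks $1,k,k-1$, where $k=\dim\mathcal I_u/\mathfrak m\mathcal I_u$. The last rank is the dimension of the socle, so $k=2$.

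Consequently, $r$ uniformly random elements of $\mathcal I_u/(N,f_u)$ fail to generate it at a given $\mathfrak m$ with probability at most $3\cdot2^{-r}$. At most $\delta d^2$ maximal ideals contain $(N,f_u)$. For a suitable $r=O(\log d)$, these elements thus generate $\mathcal I_u/(N,f_u)$ with probability at least $1/2$. In that case $g_j/b_u\in\mathcal I_u\subseteq\mathcal J_u$ for all $j<\delta_u$, as required.

To sample an element, take a uniform $v\in A[x]/(N,f_u)$ and subtract its remainder modulo $\mathcal I_u$. This remainder is given by Theorem 1.2, with $F=(b_u)$ and $M=[P\ \ Q]^{\mathsf T}$. If $N_u\ne1$, the same theorem gives the leading coefficients of $\mathcal J_u$, so we can test the property and repeat on failure. If $N_u=1$, the property is trivial. ∎

### 5.2 Fast normal forms

Reducing one layer produces a carry into all later layers. To distribute this carry, we use the following theorem of Kedlaya and Umans [16]. For fixed $k$ and $\varepsilon$, a $k$-variate polynomial over $\mathbb F_q$ with partial degrees less than $\beta$ can be evaluated at $n$ points in $(\beta^k+n)^{1+\varepsilon}(\log q)^{1+o(1)}$ bit operations. The substitution used below is theirs; see also [26]. We add divided differences to pass from one layer to the next.

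**Lemma 5.3.** *Fix $u\le\lambda$, and a polynomial $G$ of degree at most $\delta$ in $x$ and $d^2$ in $t$. After a precomputation of cost $\tilde O(\beta d^3)$, the following can be done at cost $d^{2+O(\varepsilon)}$. Given $a$ with $(1+\deg_ta)(1+\deg_xa)=O(\beta^3d^2)$, compute $v$-small polynomials $y_v$ such that*
$$b_u\,aG\equiv\sum_{u\le v<\lambda}b_vy_v\pmod{\mathcal I}.$$

*Proof.* Writing the exponents of $a$ in base $\beta$, we get $aG=\Phi(X)$, where
$$X=(G,\ t,t^\beta,t^{\beta^2},\dots,\ x,x^\beta,x^{\beta^2},\dots).$$
The tuple $X$ has bounded length and can be chosen independently of $a$. The polynomial $\Phi$ has coefficients in $\mathbb F_q$ and partial degrees less than $\beta$. It involves $k=O(1)$ of the variables, with $\beta^k=O(\beta^6d^2)$.

Let $\Phi_u=\Phi$, and let $X_u$ be $X$ reduced modulo $(N,f)$. For $v=u,\dots,\lambda-1$, reduce $X_v$ modulo $(N,f_v)\subseteq\mathcal I_v$, and write the result as $X_v'+N_vX_v''$ with $\deg_tX'_v<\deg N_v$. Define
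$$y_v=\Phi_v(X_v'),\qquad X_{v+1}=(X_v',X_v''),\qquad \Phi_{v+1}(Y,Y')=\frac{\Phi_v(Y+N_vY')-\Phi_v(Y)}{N_v}.$$
Each $\Phi_v$ has coefficients in $A$, and $b_v\mathcal I_v\subseteq\mathcal I$. Hence
$$b_v\Phi_v(X_v)\equiv b_vy_v+b_{v+1}\Phi_{v+1}(X_{v+1})\pmod{\mathcal I}.$$
Since $b_\lambda\in\mathcal I$, these congruences telescope to the stated one. The tuples $X'_v$ have bounded length and do not depend on $a$. They form the precomputation.

Unfolding the definition, $N_u\cdots N_{v-1}y_v$ is a signed sum of $2^{v-u}=O(1)$ values of $\Phi$. Their arguments have degree less than $\delta_v$ in $x$ and at most $\deg b_{v+1}$ in $t$. By (4), these values are $v$-small.

Each value is therefore determined by its values on a grid of $O(\beta^3d^2)$ points, taken in an extension of logarithmic degree if $q$ is small. Evaluate the arguments on this grid, evaluate $\Phi$ by [16], and interpolate. This costs $d^{2+O(\varepsilon)}$, as does the final exact division. ∎

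Put $G_{u,0}=f_u$. For $0\le i\le r$, write $G_{u,i}=G'_{u,i}+N_uG''_{u,i}$ with $\deg_tG'_{u,i}<\deg N_u$. We perform the precomputation of Lemma 5.3 for $G=1$ at every level, and for each $G''_{u,i}$ at level $u+1$.

> **Algorithm 3: NormalForm**
>
> *Input:* $h\in A[x]$ with $(1+\deg_th)(1+\deg_xh)=O(\beta^3d^2)$.
>
> *Output:* the remainder of $h$ modulo $\mathcal I$.
>
> 1. By Lemma 5.3, write $h\equiv\sum_{v<\lambda}b_vy_v$.
> 2. For $u=0,\dots,\lambda-1$:
>    - a. Compute the remainder $\rho_u$ of $y_u$ modulo $\mathcal J_u$, and $u$-small polynomials $a,a_0,\dots,a_r$ such that $y_u=\rho_u+\sum_ia_iG'_{u,i}+N_ua$.
>    - b. Apply Lemma 5.3 at level $u+1$ to $a\cdot1$ and to each $-a_iG''_{u,i}$. Add the results to $y_{u+1},\dots,y_{\lambda-1}$.
> 3. Return $\sum_ub_u\rho_u$.

**Proposition 5.4.** *Algorithm 3 is correct and has expected cost $d^{2+O(\varepsilon)}$.*

*Proof.* Since $b_uG_{u,i}\in\mathcal I$, Step 2a gives
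$$b_uy_u\equiv b_u\rho_u+b_{u+1}\Big(a-\sum_ia_iG''_{u,i}\Big)\pmod{\mathcal I}.$$
Thus the output is congruent to $h$. The remainder $\rho_u$ has degree less than $\delta_u$ in $x$. By Lemma 5.2, its coefficient of $x^j$ has degree less than $\deg(c_j/b_u)$. Each $b_u\rho_u$ is therefore reduced modulo $\mathcal I$, and so is their sum.

It remains to carry out Step 2a. If $N_u=1$, take $a=y_u$ and let $\rho_u$ and the $a_i$ be zero. Otherwise work over $A/(N_u)$. Consider the module of vectors of length $r+1$ generated by the multiples of $f_u$ and by the vectors $(G_{u,i},-e_i)$ for $1\le i\le r$. Use the shift $(\delta_u+1,0,\dots,0)$.

Every element of $\mathcal J_u$ is the first entry of a vector in this module whose other entries have degree less than $\delta_u$. So the leading coefficients in the first position are those of $\mathcal J_u$. The remainder of $(y_u\bmod f_u,0,\dots,0)$ is thus a vector $(\rho_u,a_1,\dots,a_r)$ with
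$$y_u-\rho_u\equiv\sum_{i\ge1}a_iG_{u,i}\pmod{(N_u,f_u)}.$$
By Theorem 1.2 with $w=O(\log d)$, and by (4), it costs $\tilde O(\delta_u\deg N_u)\subseteq\tilde O(\beta d^2)$.

A division by $f_u$ over $A/(N_u)$ gives $a_0$, and an exact division by $N_u$ gives $a$. Both results are $u$-small. Finally, the algorithm makes $O(\log d)$ calls to Lemma 5.3, which gives the cost bound. ∎

*Proof of Theorem 1.5.* The precomputations have expected cost $\tilde O(\beta d^3)$. The basis has at most $\delta+1=O(\beta d)$ elements, each of the form
$$g_j=c_jx^j+\text{NormalForm}(-c_jx^j),\qquad j\le\delta.$$
The input condition of Algorithm 3 holds because $(j+1)\deg c_j\le d^2$. The total expected cost is $d^{3+O(\varepsilon)}$, and rescaling $\varepsilon$ concludes the proof. ∎
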